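# How Many Forecasts Replace an Audit? Tight Bounds for Performative Binary Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an expert who forecasts $n$ independent binary events, each of which drifts towards its forecast at a common unknown rate. No audit is available. We determine, up to constant factors, the least manipulation that any scoring rule can guarantee, in every $\ell_q$ norm. With stakes $B$ per event, every forecast can be held within $O(1/(n+\log B))$ of the truth, and no rule, proper or improper, does better. One more event is thus worth about as much as doubling the stakes.

## 1 Introduction

A forecaster whose predictions move the world can earn a higher score by making the world easier to predict. Chan [2022] studies this problem for a binary event with true probability $p$. In the *drift* model, a forecast $\hat p$ changes the probability to $\alpha\hat p+(1-\alpha)p$. Chan shows that strictly proper scoring rules then reward misreporting, while a fixed salary combined with an audit does not.

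As Chan points out, the audit presupposes knowledge of $p$, which is what the user wanted from the expert. Known remedies without an audit are expensive. Oesterheld et al. [2023] obtain error $\varepsilon$ from a proper scoring rule with stakes exponential in $1/\varepsilon$, and show that proper rules cannot avoid this growth.

However, experts rarely make just one forecast. An analyst may cover hundreds of unrelated questions for one audience. Each question has its own unknown probability and resolves only once, but the audience's responsiveness $\alpha$ is shared. Can the forecasts audit one another?

We give a tight answer: **(1) with bounded stakes per event, a joint scoring rule keeps all $n$ forecasts within $O(1/n)$ of the truth**; **(2) improving on this by a large enough constant factor takes stakes exponential in $n$, whatever the rule**. We also find that, at bounded stakes, the least possible *total* manipulation over all $n$ events is of order $1/\log n$.

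## 2 Formal Model

We extend the drift model to many events, remove the audit, and state our main result. We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$.

### 2.1 Drift on Many Events

The true probabilities form an arbitrary vector $p\in[0,1]^n$. After a forecast $\hat p\in[0,1]^n$ is published, outcomes $X_1,\dots,X_n$ are drawn independently with
$$\Pr(X_j=1)=\alpha\hat p_j+(1-\alpha)p_j .$$
The expert knows $p$ and $\alpha$. The user knows only that $\alpha\in[0,A]$, for a fixed $A\in(0,1)$. We put $\beta=1-\alpha$ and $b=1-A$.

We will sometimes give each event its own drift $\alpha_j\in[0,A]$. The drifts have *spread* $\omega$ if any two differ by at most $\omega$. Unless we say otherwise, the spread is zero.

### 2.2 Reports and Stakes

A *report* $m$ consists of the forecast $\hat p$ and a private note to the user, from any set the user likes. The note does not affect the outcomes. A *scoring rule* is any real function $f(m,X)$. It need not be proper, continuous, or a sum over events. It has *stakes* $B$ if its values lie in an interval of length $nB$.

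### 2.3 Expected Reward

The expert maximizes $r(m)=\mathbb E f(m,X)$. The *regret* of $m$ is $\sup_{m'}r(m')-r(m)$. Any bounded rule can be rescaled to have small stakes, so we must also specify how strongly it deters manipulation.

**Definition 1.** A scoring rule is *$\varepsilon$-incentive-compatible in $\ell_q$* if, for every $p$ and every permitted drift, each report has regret at least
$$\min_{\|\xi\|_q\le\varepsilon}\|\hat p-p-\xi\|^2 .$$

In particular, optimal forecasts satisfy $\|\hat p-p\|_q\le\varepsilon$. For $\varepsilon=0$, this is the guarantee of a fixed salary with audit cost $\|\hat p-p\|^2$. It is also the guarantee of the summed quadratic score when there is no drift. For $q=\infty$, the required regret is $\sum_j(|\hat p_j-p_j|-\varepsilon)_+^2$, as if an auditor overlooked errors up to $\varepsilon$.

Let $\varepsilon_q(n,B)$ be the infimum of the $\varepsilon$ attainable with stakes $B$.

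**Theorem 1.** *There is $B_0=B_0(A)$ such that, for all $q\in[1,\infty]$, $n\ge1$ and $B\ge B_0$,*
$$\varepsilon_q(n,B)=\Theta\!\left(\frac1{n^{1-1/q}+\log(nB)}\right).$$
*The implied constants depend only on $A$ and $q$.*

Section 3 proves the lower bound and Section 4 the upper bound. We make no attempt to optimize constants.

## 3 No Scoring Rule Beats $1/n$ without Exponential Stakes

The lower bound needs less than Definition 1. It uses only two values of the drift, and it requires a definite regret only for gross errors. Let $U(p)$ be the supremum of the expected reward when $\alpha=0$. Let $q'$ be the conjugate exponent of $q$, and set $k=\min\{q',1+\log n\}$.

**Proposition 1.** *Let $a\in(0,\tfrac12]$, $\eta>0$ and $0<\delta\le10^{-6}a/(kn^{1/k})$. Suppose that a bounded scoring rule has the following properties.*

*(i) For $\alpha\in\{0,a\}$ and every $p$, restricting to reports with $\|\hat p-p\|_q\le\delta$ does not change the supremum of $r$.*

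*(ii) For $\alpha=0$ and every $p$, each report with $\|\hat p-p\|_\infty\ge1/10$ has regret at least $\eta$.*

*Then*
$$\sup_pU(p)-U(\tfrac12,\dots,\tfrac12)\ \ge\ \eta\exp\!\Big(\frac a{256\,\delta}\Big).$$

*Proof.* The idea is to bound $U$ at a point by the average of its values after a step outwards and a slightly longer step inwards. This bias forces $U$ to grow exponentially towards the boundary. The difficulty is that a step moves one coordinate, while the expert's errors can move all of them.

Subtract $\frac12$ from all probabilities and forecasts, so that they lie in the cube $[-\frac12,\frac12]^n$. Let $F_m(x)$ be the expected reward of $m$ when the outcomes have centred probabilities $x$. By independence, $F_m$ is affine in each coordinate. By definition, $U=\sup_mF_m$.

**Step 1: a biased mean value inequality.** Let $u$ be parallel to a coordinate axis, and suppose the $\ell_\infty$ ball of radius $2\|u\|+2\delta$ around $x$ lies in the cube. We claim that
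$$U(x)\le\tfrac12U(x+u)+\tfrac12\sup_{\|\xi\|_q\le3a\delta}U\Big(x-\frac u{1-a}+\xi\Big).\tag{1}$$

Take a report $m$ with $\|\hat p-x\|_q\le\delta$. We have $F_m(x)=\frac12F_m(x+u)+\frac12F_m(x-u)$ and $F_m(x+u)\le U(x+u)$. Put
$$y=x-\frac u{1-a}+\frac a{1-a}(x-\hat p).$$
Then $a\hat p+(1-a)y=x-u$, so $F_m(x-u)$ is the expected reward of $m$ under truth $y$ and drift $a$.

By (i), this is at most the supremum of $F_{m'}(y+a(\hat p'-y))$ over reports $m'$ with $\|\hat p'-y\|_q\le\delta$. Hence it is at most $\sup_{\|\xi'\|_q\le a\delta}U(y+\xi')$. Since $\frac a{1-a}+a\le3a$, the right side of (1) bounds $F_m(x)$. Taking the supremum over $m$, and using (i) for $\alpha=0$, proves (1).

**Step 2: a potential.** Let $h(x)>\|x\|_\infty$ be the unique solution of
$$\sum_j\big(h(x)-|x_j|\big)^{-k}=20^kn.\tag{2}$$
Then $h(x)\le\|x\|_\infty+\frac1{20}$. The solution increases with each $|x_j|$, and adding a constant to every $|x_j|$ adds that constant to it. Thus $h$ is 1-Lipschitz in $\ell_\infty$.

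Fix $x$ with $\frac1{10}<h(x)<\frac12$. Let $s_j=h(x)-|x_j|$, and let $J$ minimize $s_j$, so that $s_J\le\frac1{20}<|x_J|$. Let $w$ be the probability vector proportional to $(s_j^{-k-1})_j$. Define
$$t=16\delta\|w\|_{q'},\qquad\sigma=t/w_J,\qquad u=\sigma\operatorname{sgn}(x_J)\,\mathbf e_J .$$
Since $\frac1n\le w_J\le\|w\|_{q'}\le1$, we have $16\delta/n\le t\le16\delta\le\sigma$. Moreover, $w_j/(w_Js_J)=s_J^k/s_j^{k+1}\le1/s_j$. Using $k\le q'$ and (2),
$$\gamma:=\frac{3\sigma}{s_J}\le48\,\delta\,\big\|(1/s_j)_j\big\|_k=960\,\delta n^{1/k}\le\frac a{1000k}.$$
In particular, the $\ell_\infty$ ball of radius $3\sigma$ around $x$ lies in the cube, and (1) applies.

Take any $x'$ in this ball, and write $d_j=|x'_j|-|x_j|$ and $\Delta=h(x')-h(x)$. Passing from $x$ to $x'$ changes $s_j$ by $\Delta-d_j$, which has absolute value at most $2\gamma s_j$. Subtracting the two instances of (2) and applying the mean value theorem gives
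$$\sum_j\tilde s_j^{-k-1}(\Delta-d_j)=0\quad\text{for some }\tilde s_j\in[(1-2\gamma)s_j,(1+2\gamma)s_j].$$
Hence $\Delta=\sum_j\tilde w_jd_j$ for a probability vector $\tilde w$ with
$$\Big|\log\frac{\tilde w_j}{w_j}\Big|\le(k+1)\log\frac{1+2\gamma}{1-2\gamma}\le10k\gamma\le\frac a{100}.$$
It follows that $|\tilde w_j/w_j-1|\le a/50$.

Both $x_+=x+u$ and any point $x_-=x-u/(1-a)+\xi$ in (1) lie in the ball. For the first,
$$h(x_+)-h(x)\le(1+0.1a)\,t.$$
For the second, $d_j\le|\xi_j|$ when $j\ne J$. Also $d_J\le-(1+a)\sigma+|\xi_J|$, because $|x_J|>2\sigma$. By Hölder's inequality,
$$h(x_-)-h(x)\le-\Big(1-\frac a{50}\Big)(1+a)t+\Big(1+\frac a{50}\Big)\frac{3a}{16}t\le-(1+0.7a)\,t .$$

Set $K=a/(64\delta)$, so that $a/(4n)\le Kt\le a/4$. Using $\cosh z\le e^{z^2/2}$,
$$\frac{e^{Kh(x_+)}+e^{Kh(x_-)}}{2e^{Kh(x)}}\le e^{-0.3aKt}\cosh\big((1+0.4a)Kt\big)\le e^{-0.3aKt+0.72K^2t^2}\le\lambda,\tag{3}$$
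where $\lambda=e^{-0.03a^2/n}<1$.

**Step 3: comparison.** Let
$$M=\sup\{U(x):h(x)\le\tfrac1{10}\},\qquad D=\sup U-M,\qquad W(x)=De^{K(h(x)-1/2)} .$$
We claim that $U\le M+W$ on the cube. This is immediate where $h\le\frac1{10}$ or $h\ge\frac12$.

Suppose that $H=\sup(U-M-W)>0$, which forces $D>0$. Wherever $U-M-W$ is positive, (1) and (3) give $U(x)-M\le H+\lambda W(x)$. At all such points,
$$U(x)-M-W(x)\le H-(1-\lambda)De^{-K/2}.$$
This contradicts the definition of $H$, and the claim follows.

**Step 4: using the regret.** Let $h(x)\le\frac1{10}$, and let $m$ satisfy $\|\hat p-x\|_q\le\delta$. The two points $x\pm\mathbf e_1/8$ have $h<\frac14$ and are at $\ell_\infty$ distance at least $\frac1{10}$ from $\hat p$. By (ii) and Step 3,
$$F_m(x)+\eta\le\tfrac12U(x+\mathbf e_1/8)+\tfrac12U(x-\mathbf e_1/8)\le M+De^{-K/4}.$$
Taking the supremum over $m$ and $x$ gives $D\ge\eta e^{K/4}$. Finally, $h(0)=\frac1{20}$, so $U(0)\le M$. ∎

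Now let $a=\min\{A,\frac12\}$. An $\varepsilon$-incentive-compatible rule satisfies (i) for every $\delta>\varepsilon$. If $\varepsilon\le\frac1{20}$, it also satisfies (ii) with $\eta=\frac1{400}$. Since $U$ varies by at most $nB$, we obtain, for $B\ge1$,
$$\varepsilon\ \ge\ \min\left\{\frac{10^{-6}a}{kn^{1/k}},\ \frac a{256\log(400nB)}\right\}.\tag{4}$$
We have $kn^{1/k}\le eq'n^{1-1/q}$ when $q>1$, and $kn^{1/k}\le e(1+\log n)$ when $q=1$. This proves the lower bound in Theorem 1.

## 4 Improper Scoring Rules that Attain the Bound

We construct two rules. One spreads the unavoidable manipulation evenly over the events, and the other confines it to a single event. The better of the two attains the rate in Theorem 1.

### 4.1 An Audit Built from Outcomes

Both rules penalize the expert when a sum of weighted forecast errors has the wrong mean. We use a penalty that is affine in each coordinate, so that noise in the outcomes does not affect its expectation. Set $\Gamma=130/b^4$, $L=14\Gamma$ and $\theta=(32Ln)^{-1/2}$. With $\mathrm i$ the imaginary unit, define
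$$P(v)=Ln\int_0^1\Big(1-\operatorname{Re}\prod_{j=1}^n(1+\mathrm is\theta v_j)\Big)\,ds .$$
Then $P(0)=0$, and $\mathbb EP(Z)=P(\mathbb EZ)$ whenever $Z$ has independent bounded coordinates. The next lemma is proved in Appendix A.

**Lemma 1.** *Let $v\in[-2,2]^n$ and $T=\sum_jv_j$. Then:*

*(a) $|P(v)|\le3Ln$;*

*(b) $P(v)\ge\min\{T^2/224,\ 2\Gamma n\}-\|v\|^2/32$;*

*(c) $|\partial_jP(v)-\partial_lP(v)|\le|v_j-v_l|/16$ for all $j,l$;*

*(d) $|d^\top\nabla^2P(v)\,d|\le\frac3{32}\|d\|^2$ whenever $\sum_jd_j=0$.*

### 4.2 Spreading the Manipulation

Our first rule tolerates unequal drifts.

**Proposition 2.** *Let $\omega\in[0,A]$ and $\mu=3\omega+224\Gamma/n$. There is a scoring rule with stakes $64(1+6L)/b^2$ that is $(8\mu/b)$-incentive-compatible in $\ell_\infty$ for all drifts of spread $\omega$.*

In the note, the expert names one of the two outcomes of each event. Let $\rho_j$ and $\pi_j$ be the forecast and true probabilities of the named outcome, and let $Y_j$ indicate that it occurs. Up to scaling, the rule is
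$$f=-\sum_j\log(1+\rho_j)-P(Z-\mu\mathbf 1),\qquad Z_j=\frac{\rho_j-Y_j}{1+\rho_j}.$$

To see the idea, suppose the drifts are equal and the penalty enforces $\sum_j\mathbb EZ_j=0$. The ratios $(1+\pi_j)/(1+\rho_j)$ then average to one. The first term of $f$ rewards their product, which is largest when they all equal one. A single constraint therefore disciplines all $n$ forecasts.

*Proof.* If $\mu>b/8$, a constant rule suffices, so assume $\mu\le b/8$. We will show that every report can be improved to a nearly truthful one, with a gain quadratic in the distance moved.

Put $\beta_j=1-\alpha_j$ and
$$z_j=\frac{\rho_j-\pi_j}{1+\rho_j}\in[-1,\tfrac12],\qquad v_j=\mathbb EZ_j-\mu=\beta_jz_j-\mu .$$
Since $1-z_j=(1+\pi_j)/(1+\rho_j)$,
$$r(m)=-\sum_j\log(1+\pi_j)+\Phi(v),\qquad\Phi(v)=\sum_j\log\frac{\beta_j-\mu-v_j}{\beta_j}-P(v).\tag{5}$$
The vector $v$ lies in the box $I=\prod_j[-\beta_j-\mu,\ \beta_j/2-\mu]\subset[-2,2]^n$, which contains $0$. On $I$ we have $0<\beta_j-\mu-v_j\le2$, so each logarithm in $\Phi$ has second derivative at most $-\frac14$.

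We claim that for each $v\in I$ there is $v^\circ\in I$ with
$$\|v^\circ\|_\infty\le\mu\qquad\text{and}\qquad\Phi(v^\circ)-\Phi(v)\ge\|v-v^\circ\|^2/16.\tag{6}$$
Let $T=\sum_jv_j$.

*Case 1: $|T|\ge n\omega+224\Gamma$.* Take $v^\circ=0$. The derivatives of the logarithms at $0$ are $-1/(\beta_j-\mu)$. They have size at most $2/b$ and differ by at most $4\omega/b^2$. Their linear contribution to $\Phi(v)-\Phi(0)$ is therefore at most
$$\frac2b|T|+\frac{4\omega}{b^2}\|v\|_1\le\frac2b|T|+\frac{128n\omega^2}{b^4}+\frac{\|v\|^2}{32}\le\Gamma|T|+\frac{\|v\|^2}{32}.$$
Because $224\Gamma\le|T|\le2n$, Lemma 1(b) gives $P(v)\ge\Gamma|T|-\|v\|^2/32$. Thus $\Phi(v)-\Phi(0)\le(\frac1{32}+\frac1{32}-\frac18)\|v\|^2$, as required.

*Case 2: $|T|<n\omega+224\Gamma$.* Let $v^\circ$ maximize $\Phi$ over the points of $I$ with coordinate sum $T$. By Lemma 1(d), the second derivative of $\Phi$ along any direction $d$ in this slice is at most $-\frac5{32}\|d\|^2$. Together with first-order optimality at $v^\circ$, this gives the second part of (6).

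For the first part, suppose that $g=v^\circ_j-v^\circ_l>2\omega$ for some $j,l$. Corresponding endpoints of the intervals defining $I$ differ by at most $\omega$. We can therefore lower $v_j^\circ$ and raise $v_l^\circ$ by the same small amount without leaving the slice. By Lemma 1(c), the derivative of $\Phi$ along this move is at least
$$\frac1{\beta_j-\mu-v_j^\circ}-\frac1{\beta_l-\mu-v_l^\circ}-\frac g{16}\ \ge\ \frac{g-\omega}4-\frac g{16}>0,$$
a contradiction. Hence $\|v^\circ\|_\infty\le|T|/n+2\omega\le\mu$, and (6) holds.

Next, we check that some report produces $v^\circ$. We have $z_j^\circ=(v_j^\circ+\mu)/\beta_j\in[0,2\mu/b]\subset[0,\frac14]$. Name the less likely outcome of each event, with probability $\pi^\circ_j\le\frac12$, and forecast
$$\rho^\circ_j=\frac{1+\pi_j^\circ}{1-z_j^\circ}-1\in[0,1].$$
This report produces $v^\circ$, and it also maximizes the first sum in (5).

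Since $|z_j|\ge|\hat p_j-p_j|/2$, the regret of $m$ is at least
$$\frac1{16}\sum_j\beta_j^2(z_j-z_j^\circ)^2\ \ge\ \frac{b^2}{64}\sum_j\Big(|\hat p_j-p_j|-\frac{4\mu}b\Big)_+^2 .$$
Multiplying $f$ by $64/b^2$ gives the required regret, and Lemma 1(a) bounds the stakes. ∎

Naming outcomes serves only to keep $\rho_j^\circ\le1$. If every $p_j\le1-4\mu/b$, the user can fix the named outcome to be $1$ and dispense with the note.

### 4.3 Concentrating the Manipulation

We return to equal drifts. Our second rule uses the first event to elicit $\alpha$, and then corrects the other scores for the declared drift.

**Proposition 3.** *There is $C=C(A)$ such that, for every $K\ge4$, some scoring rule with range at most $C(n+e^{2K})$ gives each report regret at least*
$$\Big(|\hat p_1-p_1|-\frac2K\Big)_+^2+\sum_{j\ge2}(\hat p_j-p_j)^2 .$$
*In particular, the rule is $(2/K)$-incentive-compatible in every $\ell_q$.*

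*Proof.* The note declares a value $\hat\beta\in[b,1]$ and names an outcome of the first event. Define $\rho,\pi,Y$ for that outcome as before. Put $Z_1=0$ and $Z_j=\hat p_j(X_j-\hat p_j)$ for $j\ge2$. The rule is $f=(3584/b^6)f_1+2f_2$, where
$$f_1=\hat\beta e^{K\rho+2}\big(K(Y-\rho)-\hat\beta\big),\qquad f_2=\sum_{j\ge2}\Big(\hat p_j^2+\frac{2Z_j}{\hat\beta}\Big)-P(Z).$$
The bound on the range follows from $|f_1|\le(K+1)e^{K+2}$ and Lemma 1(a).

We compare any report with a reference report. The reference declares $\hat\beta=\beta$, names the likelier outcome of the first event, understates its probability by $2/K$, and is truthful on the other events. Write $\Delta=|\hat\beta-\beta|$ and $G=(|\hat p_1-p_1|-2/K)_+$, both of which are at most $1$.

*The first event.* Let $\chi(y)=(1+y)e^{-y}$. The identity $1-\chi(y)=y^2\int_0^1se^{-sy}\,ds$ gives $1-\chi(y)\ge(1-2/e)y^2$ for $y\le1$. Since $\chi$ decreases on $[1,\infty)$, we have $1-\chi(y)\ge\frac14\min\{y^2,1\}$ for all $y$.

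With $t=\hat\beta/\beta$ and $y=K(\pi-\rho)-1-t$, substitution gives
$$\mathbb Ef_1=\beta^2e^{K\pi}\chi(t-1)\chi(y).$$
We have $|t-1|\ge\Delta$ and $\max\{|y|,|t-1|\}\ge\frac12|K(\pi-\rho)-2|\ge G$. The product $\chi(t-1)\chi(y)$ is either nonpositive or at most each of its factors. Therefore
$$1-\chi(t-1)\chi(y)\ge(G^2+\Delta^2)/8.$$
The reference report has $t=1$, $y=0$ and the larger value of $\pi$. It thus gains at least $b^2(G^2+\Delta^2)/8$ in $\mathbb Ef_1$.

*The other events.* Let $d=(p_j-\hat p_j)_{j\ge2}$, $v=\mathbb EZ$ and $T=\sum_jv_j$. Then $v_j=\beta\hat p_jd_j$ for $j\ge2$, so $\|v\|\le\|d\|$ and $|T|\le n$. Expanding,
$$\mathbb Ef_2=\sum_{j\ge2}p_j^2-\|d\|^2+2\Big(\frac1{\hat\beta}-\frac1\beta\Big)T-P(v).$$
The third term is at most $2\Delta|T|/b^2$. This is at most both $2\Gamma n$ and $T^2/224+224\Delta^2/b^4$. By Lemma 1(b),
$$\mathbb Ef_2\le\sum_{j\ge2}p_j^2-\frac{\|d\|^2}2+\frac{224\Delta^2}{b^4},$$
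while the reference report obtains $\sum_{j\ge2}p_j^2$.

Adding the two parts, the regret is at least
$$\frac{448}{b^4}(G^2+\Delta^2)+\|d\|^2-\frac{448}{b^4}\Delta^2\ge G^2+\|d\|^2.\qquad∎$$

The penalty $P$ keeps the gain from misdeclaring $\beta$ bounded independently of $n$. This leaves a constant fraction of the whole budget $nB$ free to buy accuracy on the first event.

We can now finish Theorem 1. Proposition 2 with $\omega=0$ gives $\varepsilon_q(n,B)=O(n^{1/q-1})$, since $\|\xi\|_q\le n^{1/q}\|\xi\|_\infty$. For $B_0$ large enough, Proposition 3 applies with $K=\frac14\log(nB)$ and has range at most $nB$. It gives $\varepsilon_q(n,B)\le8/\log(nB)$. The smaller of these two bounds matches (4) up to constants.

### 4.4 Consequences

**How strong an audit do $n$ events replace?** With the quadratic score and audit cost $c(\hat p-p)^2$, Chan [2022, Proposition 3] finds the error $\alpha(2p-1)/(2c+2-4\alpha)$ for large $c$, before clipping to $[0,1]$. Proposition 2 achieves, with no audit, the accuracy for which that formula needs $c$ of order $n$.

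**Does the user detect the manipulation?** No. For $p\in[\frac14,\frac34]^n$ and large $n$, shifting every probability by $O(1/n)$ changes the law of $X$ by $O(1/n)$ in relative entropy. No test can reliably notice such a shift. The rule deters it through expected rewards alone.

**Must the drift be shared?** It must be shared approximately, and Proposition 2 has the right dependence on the spread.

**Proposition 4.** *Let $B\ge B_0$ and $\omega\in(0,A]$. If a rule with stakes $B$ is $\varepsilon$-incentive-compatible in $\ell_\infty$ for all drifts of spread $\omega$, then $\varepsilon=\Omega(\omega/\log B)$, uniformly in $n$. For fixed $B$, the optimal error is therefore $\Theta(1/n+\omega)$.*

*Proof.* We look for an event on which little is at stake. Start from $p=(\frac12,\dots,\frac12)$. For $j=1,\dots,n$ in turn, move $p_j$ to a value that maximizes $U$. Such a value exists because $U$ is convex in each coordinate. The increases sum to at most $nB$, so at some step $j$ the increase is at most $B$.

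Freeze the other probabilities at their values in that step, and set their drifts to zero. Average $f$ over their outcomes, and treat their forecasts as part of the note. The result is a one-event rule that is $\varepsilon$-incentive-compatible for $\alpha_j\in\{0,a\}$, where $a=\min\{\omega,\frac12\}$. It satisfies $\sup U-U(\frac12)\le B$, so Proposition 1 gives (4) with $n=k=1$. The last claim follows from Theorem 1 and Proposition 2. ∎

## 5 Related Work

The drift model and the audit are due to Chan [2022], within the broader study of performative prediction [Perdomo et al., 2020]. The closest quantitative work is Oesterheld et al. [2023]. For one binary event, their Theorems 5 and 6 give an exponential proper scoring rule and an exponential lower bound for proper rules. Our $f_1$ adapts their rule. They allow arbitrary Lipschitz responses, so their upper bound covers more environments than ours. Our lower bound covers all scoring rules and any number of events, and needs only two drift values.

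Other remedies give the user more resources. Boeken et al. [2025] score with unbiased estimates of a divergence, which for squared error takes several draws from the same distribution. Hudson [2025] makes several experts compete. We have one expert and one draw from each of $n$ different distributions.

The idea that linking decisions relaxes incentive constraints is due to Jackson and Sonnenschein [2007], whose mechanism uses a known distribution of types. We assume no prior on $p$. Our penalty is related to calibration statistics [Spiegelhalter, 1986] and their unbiased versions [Widmann et al., 2019].

Several proof devices are borrowed. The product $\prod_j(1+\mathrm i\theta v_j)$ appears in the central limit theorem of McLeish [1974]. The potential (2) is a barrier of the kind used by Batson et al. [2012]. The contest between moving one coordinate and perturbing all of them resembles the cup game of Dietz and Sleator [1987], where a factor $\log n$ also arises.

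## 6 Conclusion

We determined how far scoring alone can replace an audit under drift. With bounded stakes per event, $n$ forecasts can each be held within order $1/n$ of the truth. Alternatively, all but one can be exactly truthful, with the remaining one off by order $1/\log n$. Neither rate can be improved.

Several restrictions remain. First, we assume independent outcomes, linear drift, and a fully informed, risk-neutral expert whose forecast is published unchanged. We do not treat Chan's reversion model. Second, our constants are large, so the constructions establish rates and are not ready for use at small $n$. Third, for unequal drifts our bounds match at fixed stakes, but the joint dependence on $n$, $B$ and $\omega$ is open.

## A Appendix

### A.1 Omitted Proofs

*Proof of Lemma 1.* Fix $s\in[0,1]$, and write $\tau=s\theta$ and $Q(v)=\prod_j(1+\mathrm i\tau v_j)$. Since $\theta^2\|v\|^2\le\frac14$, the product of any subset of these factors has modulus at most $e^{\theta^2\|v\|^2/2}\le2$. This proves (a). For the other parts, we bound the integrand and use $Ln\theta^2=\frac1{32}$.

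(b) Replace the factors one at a time by $e^{\mathrm i\tau v_j}$. Since $|1+\mathrm ix-e^{\mathrm ix}|\le x^2/2$ for real $x$, we obtain $|Q(v)-e^{\mathrm i\tau T}|\le\theta^2\|v\|^2$. Integrating over $s$,
$$P(v)\ge Ln\Big(1-\frac{\sin\theta T}{\theta T}\Big)-\frac{\|v\|^2}{32},$$
where the quotient is $1$ at $T=0$. It remains to use $1-\frac{\sin x}x\ge\frac17\min\{x^2,1\}$. For $|x|\le1$ this follows from $1-\frac{\sin x}x\ge\frac{x^2}6-\frac{x^4}{120}$. For $|x|\ge1$ it follows from $\frac{\sin x}x\le\sin1<\frac67$.

(c) For $j\ne l$,
$$\partial_jQ-\partial_lQ=\tau^2(v_j-v_l)\prod_{j'\ne j,l}(1+\mathrm i\tau v_{j'}),$$
which has modulus at most $2\theta^2|v_j-v_l|$.

(d) Let $\zeta_j=\mathrm i\tau/(1+\mathrm i\tau v_j)$. The second derivative of $Q$ along $d$ is
$$Q(v)\Big[\Big(\sum_j\zeta_jd_j\Big)^2-\sum_j\zeta_j^2d_j^2\Big].$$
We have $|\zeta_j|\le\theta$ and $|\zeta_j-\mathrm i\tau|\le\theta^2|v_j|$. Because $\sum_jd_j=0$,
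$$\Big|\sum_j\zeta_jd_j\Big|\le\theta^2\|v\|\,\|d\|\le\frac{\theta\|d\|}2 .$$
The second derivative therefore has modulus at most $2(\frac14+1)\theta^2\|d\|^2\le3\theta^2\|d\|^2$. ∎
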